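# The Worth of a Space: Rates of Codes with a Space for Memoryless Sources and Large Code Alphabets

Claude

*Autonomous unpublished manuscript*

**Abstract.** A code with a space has $k$ ordinary letters and one further symbol, the space, that may occur only as the last symbol of a codeword. We ask what fraction of a letter this symbol is worth in the compression of a long text. If a prefix-free code with a space, applied to a finite dictionary of source strings, spends $H/\ln(k+\sigma)$ code symbols per symbol of a source of entropy $H$, we call $\sigma$ its worth. For a fixed finite memoryless source, we find the best possible worth as $k\to\infty$ outside a set of density zero. For a fair coin, it tends to $0$ for block codes and to $e/(4\ln 2)$ for complete prefix dictionaries, and it equals $1-(\pi^2/24+o(1))/(\log_2k)^2$ for arbitrary dictionaries with optimal parsing. In general, the three answers depend only on the span $d$ of the lattice generated by the log-probabilities, with $d=0$ if they generate no lattice. The third is $1-(\pi^2d^2/24+o(1))/\ln^2k$.

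## 1. Introduction

A reader who opens a text at any space can start reading there. A space thus does something that an ordinary letter cannot do, and one expects it to carry less information in return. Jaynes [1] examined this trade-off from the side of the channel, by computing the capacity that remains when one symbol is reserved to mark the end of a word. Bruno and Vaccaro [2] examined it from the side of the source. They introduced prefix-free codes over $k$ letters and a space, in which the space may only terminate a codeword, and bounded their average length by means of one-to-one codes [3,4].

Bruno and Vaccaro also compared their codes with unrestricted codes on $k+1$ letters, and observed that the restriction matters less as $k$ grows. Their comparison, however, uses a code with no spaces at all. It does not tell whether a large alphabet with a space behaves like one with $k$ letters or like one with $k+1$.

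The usual way to settle such a question is to encode long blocks. For a non-uniform memoryless source, the best binary one-to-one code for blocks of $N$ symbols is shorter than the entropy by $\frac12\log_2N+O(1)$ bits [5]. Appending a space therefore gives a saving, but the saving per symbol vanishes as $N$ grows. Block codes with a separating word are studied in [6]. Blocks may also be replaced by the leaves of a parsing tree, as in the codes of Tunstall and Khodak (see [7]), or by a dictionary that allows several parsings of a text, as in the work of Savari [8]. To our knowledge, the best rate that codes with a space can reach in these ways has not been studied.

In this paper, we write the rate of a code as $H/\ln(k+\sigma)$ and call $\sigma$ its *worth*. We fix a finite memoryless source and let $k\to\infty$, avoiding an explicit set that has $O(\sqrt x)$ elements up to $x$. Let $d$ be the span of the log-probabilities of the source, with $d=0$ in the non-lattice case. We prove that the supremum of the worth is as follows.

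| Dictionary | General source | Fair coin |
|---|---|---|
| Blocks of any one length | $o(1)$ | $o(1)$ |
| Leaves of a parsing tree | $\tau(d)+o(1)$ | $\dfrac{e}{4\ln2}+o(1)$ |
| Arbitrary, with optimal parsing | $1-\dfrac{\pi^2d^2+o(1)}{24\ln^2k}$ | $1-\dfrac{\pi^2+o(1)}{24(\log_2k)^2}$ |

Here $\tau(0)=1$, and for $d>0$
$$\tau(d)=\frac{1-e^{-d}}{d}\exp\Big(1-\frac{d}{e^d-1}\Big)<1 .$$
Thus a space can be worth almost a whole letter. For a lattice source, parsing trees fall short of this, and the gap is closed by letting the encoder choose where to put the spaces.

The correction in the last row has the form predicted by Brunet and Derrida [9] for the speed of a branching random walk with selection, and proved by Bérard and Gouéré [10]. The closest result is that of Mallein and Ramassamy [11], who found the same correction for longest paths in sparse random acyclic graphs. Those works analyze a given random model, whereas our lower bound on the rate must hold for every dictionary. We do not use their theorems, but we borrow two devices from that literature. One is the cutting of a path at barrier crossings [10,12]. The other is the weight $e^x\sin(\pi x/W)$ for a population confined to a strip of width $W$ [9,13].

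Section 2 gives the definitions and relates the worth to a rounding problem. Sections 3 and 4 prove lower and upper bounds on the rate, which are combined in Theorem 6.

## 2. Relations between the Worth of a Space and Rounding Errors

Let $S=\{s_1,\dots,s_n\}$, $n\ge2$, be the source alphabet, with probabilities $p_1\ge\dots\ge p_n>0$ and entropy $H$ in nats. The source emits independent symbols $X_1,X_2,\dots$. For a string $t$ over $S$, let $P(t)$ be its probability and $I(t)=-\ln P(t)$ its *information*. We put $I_j=I(X_1\cdots X_j)$. The increments of this random walk lie between $\ln(1/p_1)$ and $\ln(1/p_n)$. The *span* $d$ is the largest real number such that all $\ln p_i$ lie in $d\mathbb Z$, and $d=0$ if there is no such number.

Let $A=\{0,\dots,k-1\}$, $k\geq2$, and $L=\ln k$. The source is fixed throughout, and asymptotic estimates assume that $k$ is large. Unless we say otherwise, implied constants and the positive constants $c$ depend only on the source.

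A *dictionary* is a finite set $D\subset S^+$, whose elements we call *entries*, such that every source string is a prefix of a concatenation of entries. A *code* is a dictionary together with a prefix-free code with a space in the sense of [2], that is, an injective map
$$C:D\to A^+\cup A^+\sqcup$$
in which no codeword is a prefix of another. Let $\ell_C(t)$ be the minimum of $|C(t_1)|+\dots+|C(t_r)|$ over all entries $t_1,\dots,t_r$ such that $t$ is a prefix of $t_1\cdots t_r$. The *rate* $R(C)$ and the *worth* $\sigma(C)$ are defined by
$$R(C)=\limsup_{T\to\infty}\frac{\mathbb E\,\ell_C(X_1\cdots X_T)}{T}=\frac{H}{\ln(k+\sigma(C))}.$$
The encodings of the strings in $S^T$ form a prefix-free set. By Shannon's bound, $\sigma(C)\le1$, and $\sigma(C)\le0$ if no codeword contains a space.

We call $C$ a *tree code* if every infinite source sequence has exactly one prefix in $D$, and a *block code* if $D=S^N$ for some $N$. The suprema of $\sigma(C)$ over block codes, tree codes and all codes are denoted by $\sigma_k^{\rm block}$, $\sigma_k^{\rm tree}$ and $\sigma_k$. Shannon codes on long blocks show that
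$$0\le\sigma_k^{\rm block}\le\sigma_k^{\rm tree}\le\sigma_k\le1 .$$
A tree code parses the text into independent entries with law $P$. If $t$ is such an entry, Wald's identity gives
$$\ln(k+\sigma(C))=\frac{\mathbb E\,I(t)}{\mathbb E\,|C(t)|}. \tag{1}$$

For example, take a fair coin with faces $x,y$, and $k=2$. Map the entries $xx,\ xy,\ yxx,\ yxy,\ yyx,\ yyy$ to $0\sqcup,\ 1\sqcup,\ 00,\ 01,\ 10,\ 11$. The rate is $4/5$, so the worth is $2^{5/4}-2\approx0.38$.

To test whether a value $\sigma\in(0,1]$ can be reached, we put
$$a=\ln(k+\sigma),\qquad u_m=\sigma k^{m-1}e^{-am}\quad(m\ge1).$$
The $u_m$ sum to $1$, and $u_m\le1/k$. Let $M$ be a random variable with this geometric law. The *score* of an entry $t$ is $I(t)-a|C(t)|$, and the score of a sequence of entries is the sum of their scores.

A *phrase* is a sequence of entries in which the last entry, and no other, has a codeword with a space. Let $m(z)$ be the total code length of a phrase $z$, let $\zeta(z)$ be its score, and let $P(z)$ be the probability of the string it spells. Distinct phrases have distinct encodings in $A^+\sqcup$, so at most $k^{m-1}$ of them have code length $m$. With $Q(z)=\sigma e^{-am(z)}$, we obtain
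$$\sum_{z:\,m(z)=m}Q(z)\le u_m,\qquad P(z)=\sigma^{-1}Q(z)e^{-\zeta(z)}. \tag{2}$$

If $d>0$, then $\zeta(z)\equiv-am(z)\pmod d$. The scores therefore contain a rounding error that no dictionary can avoid. Let $\|x\|$ be the distance from $x$ to $d\mathbb Z$. We measure this error by
$$v_k(\sigma)=\max_{|\lambda|\le d/2}\big(\mathbb E\|aM+\lambda\|^2-\lambda^2\big),\qquad v_k=v_k(1). \tag{3}$$
Both numbers lie in $[0,d^2/4]$. The parameter $\lambda$ acts as a Lagrange multiplier for the requirement that the mean score be zero.

For $d>0$, we call $k$ *regular* if $\|j\ln(k+1)\|\ge k^{-3/4}$ for all integers $1\le j\le k^{1/4}$. For $d=0$, every $k$ is regular.

**Lemma 1.** *Let $d>0$. Only $O(\sqrt x)$ integers $k\le x$ are not regular. Moreover, for all $k$ and $\sigma\in[1/2,1]$, we have $v_k(\sigma)=v_k+O(1-\sigma)$.*

*Proof.* Fix $j\le(2x)^{1/4}$. As $k$ runs through $[x,2x]$, the number $j\ln(k+1)$ crosses an interval of length $O(j)$ in steps of order $j/x$. It lies within $x^{-3/4}$ of $d\mathbb Z$ for $O(j)(1+x^{1/4}/j)=O(x^{1/4})$ values of $k$. Summing over $j$ and over dyadic ranges proves the first claim.

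Each $u_m$ is at least $\sigma$ times its value for $\sigma=1$, so the two laws of $M$ are within $1-\sigma$ in total variation. Also $|a-\ln(k+1)|\,\mathbb EM=O(1-\sigma)$. The second claim follows because $\|\cdot\|^2$ is bounded and Lipschitz. ∎

**Lemma 2.** *Let $d>0$, and let $k\to\infty$ through regular values. Then $v_k=d^2/12+O(k^{-1/4})$. Moreover, if $g$ is a real $d$-periodic Riemann integrable function with mean $\bar g$, then*
$$\sum_{m\le N}u_m\big(g(am)-\bar g\big)\to0$$
*uniformly in $N\le\infty$ and $\sigma\in(0,1]$.*

*Proof.* Summing a geometric series gives, for integers $j\ge1$,
$$\Big|\sum_{m\le N}u_me^{2\pi\mathrm i jam/d}\Big|\le\frac{2}{k\,|1-e^{2\pi\mathrm i ja/d}|}=O\Big(\frac1{k\|ja\|}\Big).$$
For $\sigma=1$ this is $O(k^{-1/4})$ for all $j\le k^{1/4}$. The function $\|\cdot\|^2$ has mean $d^2/12$ and Fourier coefficients $O(j^{-2})$, which gives the first claim.

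For fixed $j$ and any $\sigma$, we have $\|ja\|\ge k^{-3/4}-j/k$. This proves the second claim for trigonometric polynomials. A general $g$ lies between two trigonometric polynomials whose means are arbitrarily close to $\bar g$. ∎

## 3. Lower Bounds on the Rate

In this section we bound the worth from above. The main tool is an estimate of how long the running score can stay in a strip, uniformly over all codes.

We use Berger's power inequality [14]. If $K$ is a bounded operator on a complex Hilbert space and $w(K)=\sup\{|\langle Kf,f\rangle|:\langle f,f\rangle=1\}$, then $w(K^r)\le w(K)^r$ for all $r\geq1$.

**Lemma 3.** *Let $d>0$ and $\sigma\in(0,1]$, let $W$ be large, and put $\omega=\pi/W$. For any code, let $q_r$ be the sum of $Q(z_1)\cdots Q(z_r)$ over all sequences of $r$ phrases whose partial scores all lie in $[0,W-1]$. Then*
$$q_r\le2W\Big(1-\tfrac12\omega^2v_k(\sigma)+O(\omega^3)\Big)^r .$$

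*Proof.* Let $\lambda$ attain the maximum in (3), and put $\theta=\lambda\omega^2$. On $L^2[0,W]$, with functions extended by zero, define
$$Kf(x)=\sum_zQ(z)e^{\theta\zeta(z)}f(x+\zeta(z)).$$
Only phrases with $|\zeta(z)|<W$ contribute, so $K$ is bounded. For $x\in[0,1]$ we have $K^r\mathbf 1(x)\ge e^{-|\theta|W}q_r\ge q_r/2$. Hence
$$q_r\le2\langle K^r\mathbf 1,\mathbf 1\rangle\le2W\,w(K)^r .$$

Let $0<|y|<W$. Up to a null set, $[0,W]$ splits into arithmetic progressions with difference $|y|$ and at most $N=\lceil W/|y|\rceil$ terms. The adjacency matrix of a path on $N$ vertices has norm $2\cos(\pi/(N+1))$. For a unit vector $f$, this gives the classical estimate
$$\int|f(x+y)f(x)|\,dx\le\cos\frac{\pi|y|}{W+2|y|}\le\exp\Big(-\frac{\pi^2y^2}{2(W+2|y|)^2}\Big).$$
Therefore $w(K)\le\sum_zQ(z)\kappa(\zeta(z))$, where
$$\kappa(y)=\exp\Big(\theta y-\frac{\pi^2y^2}{2(W+2|y|)^2}\Big)\quad\text{for }|y|<W,$$
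and $\kappa(y)=0$ otherwise. We claim that, for all $y$,
$$\kappa(y)\le1-\tfrac12\omega^2\big(\|y-\lambda\|^2-\lambda^2\big)+O(\omega^3). \tag{4}$$
For $|y|\le20d$, the exponent is $-\frac12\omega^2((y-\lambda)^2-\lambda^2)+O(\omega^3)$, and (4) follows. For $20d<|y|<W$, the exponent is at most $\omega^2(d|y|/2-y^2/18)\le-\omega^2d^2$. So $\kappa(y)\le1-\omega^2d^2/8$ for all $|y|>20d$, which suffices because $\|y-\lambda\|\le d/2$.

The right-hand side of (4) is positive, and $\|\zeta(z)-\lambda\|=\|am(z)+\lambda\|$. By (2) and (3), $w(K)\le1-\frac12\omega^2v_k(\sigma)+O(\omega^3)$. ∎

**Theorem 1.** *If $d>0$, then, as $k\to\infty$ through all integers,*
$$\sigma_k\le1-\frac{\pi^2v_k}{2L^2}+O\Big(\frac{\ln L}{L^3}\Big).$$

*Proof.* Put $W=L+10\ln L$, $\omega=\pi/W$ and $\sigma=1-\frac12\omega^2v_k+c_0L^{-3}$, where $c_0$ is a large constant. It suffices to prove that $\sigma(C)\le\sigma+O(L^{-4})$ for every code $C$, and we may assume $\sigma\le1$. By Lemmas 1 and 3, we can choose $c_0$ so that $q_r\le2W(\sigma-L^{-3})^r$. Then $\sum_{r\ge0}\sigma^{-r}q_r=O(L^4)$.

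Call a sequence $\gamma$ of phrases a *climb* if its score $\zeta(\gamma)$ exceeds $W-1$ and all its earlier partial scores lie in $[0,W-1]$. By (2),
$$\sum_{\text{climbs }\gamma}P(\gamma)\zeta(\gamma)\le(W-1)e^{-(W-1)}\sum_{r\ge1}\sigma^{-r}q_{r-1}=O\Big(\frac1{kL^5}\Big). \tag{5}$$

Below, $O_C(1)$ denotes a bound that may depend on $C$ and $k$, but not on $T$. Take a shortest encoding of $X_1\cdots X_T$, of length $\ell$, and discard its last entry. The remaining entries spell a prefix of the text and have score at least $I_T-a\ell-O_C(1)$. They form a sequence of phrases followed by a *tail* of entries without spaces.

The tail ends at one of $O_C(1)$ positions. There are at most $k^m$ possible tails of code length $m$, and for each of them the probability times the exponential of the score is $e^{-am}$. The expected score of the tail is thus at most $O_C(1)\sum_mk^me^{-am}=O_C(1)$.

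Cut the sequence of phrases into segments from the left, closing a segment as soon as its own score leaves $[0,W-1]$. A closed segment either has negative score or is a climb. The unclosed segment, if there is one, has score less than $W$. Distinct segments start at distinct positions of the text, and the string of a given climb $\gamma$ occurs at a given position with probability $P(\gamma)$. By (5),
$$HT-a\,\mathbb E\ell\le T\cdot O\Big(\frac1{kL^5}\Big)+O_C(1).$$
Letting $T\to\infty$ gives $\ln(k+\sigma(C))\le a+O(1/(kL^4))$, as required. ∎

A tree code cannot offset the rounding error of one phrase by its choice of the next, and its loss does not vanish.

**Theorem 2.** *As $k\to\infty$ through regular values, $\sigma_k^{\rm tree}\le\tau(d)+o(1)$.*

*Proof.* We may assume $d>0$. Put $b=d/(e^d-1)-1$. The function $(1+x)e^{-x}$ increases for $x<0$, decreases for $x>0$, and takes the same positive value at $b$ and $b+d$. Hence its maximum over a coset of $d\mathbb Z$ is positive and is attained in $[b,b+d)$. Moreover,
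$$\int_b^{b+d}xe^{-x}dx=0,\qquad\frac1d\int_b^{b+d}e^{-x}dx=\tau(d). \tag{6}$$

Let $C$ be a tree code with $\sigma=\sigma(C)>0$, and let $x_m\in[b,b+d)$ be congruent to $-am$ modulo $d$. Some codeword contains a space, so $\sum_zP(z)=1$. By (1), a random entry has mean score zero, so Wald's identity gives $\sum_zP(z)\zeta(z)=0$. By (2),
$$\sigma=\sum_zQ(z)(1+\zeta(z))e^{-\zeta(z)}\le\sum_mu_m(1+x_m)e^{-x_m}.$$
By Lemma 2 and (6), the last sum tends to $\tau(d)$, uniformly in $\sigma$. ∎

**Theorem 3.** *As $k\to\infty$ through regular values, $\sigma_k^{\rm block}\to0$. If the source is not uniform, regularity is not needed.*

*Proof.* Let $C$ be a code on $S^N$ with $\sigma=\sigma(C)>0$. Let $I$ and $\ell$ be the information and the code length of a random block, and let $\mu=\mathbb E\ell$. By (1),
$$\Delta:=NH-\mu L=\mu\ln(1+\sigma/k)\ge\frac{\sigma\mu}{2k}. \tag{7}$$

**1. Non-uniform sources.** Put $Y=I-\ell\ln(k+1)$. Kraft's inequality gives $\mathbb Ee^Y\le1$, and (7) gives $\mathbb EY\ge-\mu/k$. Thus
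$$\mathbb E(e^Y-1-Y)\le\mu/k .$$
In particular, $\mathbb E|Y|\le1+\mu/k$. Changing the last symbol of a block from $s_1$ to $s_n$ changes $I$ by $\delta=\ln(p_1/p_n)>0$. For large $k$, one of the two blocks has $|Y|\ge\delta/2$. Hence $\Pr(|Y|\ge\delta/2)\ge p_n$, and so $\mu\ge ck$.

Put $\ell_0=NH/\ln(k+1)$. Since $\operatorname{Var}I=O(N)=O(\mu L)$, we obtain
$$\mathbb E|\ell-\ell_0|=O(\mu/k+\sqrt\mu)=O(\mu/\sqrt k).$$
The codewords without a space have $k$-ary Kraft sum at most $1$. Those with a space and of a given length have $k$-ary Kraft sum at most $1/k$. With $\theta=k^{-3/4}$, Jensen's inequality gives
$$\Delta-\theta\,\mathbb E|\ell-\ell_0|\le\ln\sum_{t\in S^N}k^{-|C(t)|}e^{-\theta\,||C(t)|-\ell_0|}=O\Big(\frac1{k\theta}\Big).$$
Therefore $\Delta=O(\mu k^{-5/4})$, and (7) yields $\sigma=O(k^{-1/4})$.

**2. Uniform sources.** Here $H=d$. Write $Nd=mL+y$, with $m$ an integer and $|y|\le L/2$. By (7), $m\ge1$. At most $(1+2/k)k^j$ codewords have length at most $j$. Summing the resulting bounds on $\Pr(\ell>j)$ over $0\le j\le m$ gives
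$$0<\Delta\le y+O(Le^{-y}/k)-L\big(1-(1+2/k)e^{-y}\big)^+ .$$
If $y\le0$, this forces first $|y|=O(L/\sqrt k)$ and then $|y|=O(L/k)$. If $y>0$, it also forces $y=O(L/k)$, because $L(1-e^{-y})\ge3y/2$ on $[0,L/2]$.

Hence $\Delta=O(L/k)$, so $\mu=m+o(1)$ and $\sigma=O(L/m)$. Moreover, $\|m\ln(k+1)\|=O((L+m)/k)$. For large regular $k$ this requires $m>k^{1/5}$, and so $\sigma=O(Lk^{-1/5})$. ∎

## 4. Upper Bounds on the Rate

Every codeword in this section ends with a space, so any set of distinct codewords is prefix-free. Codewords that do not start with $0$ are called *ordinary*. There are $(1-1/k)k^{m-1}$ of them of each length $m\ge2$. The others serve as an escape, built from a one-to-one code as in [2].

**Lemma 4.** *For large $k$, the strings $t\in S^+$ can be given distinct escape codewords, starting with $0$ and ending with a space, whose scores are at least $-I(t)/(kL)-4a$ for every $\sigma\in(0,1]$.*

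*Proof.* The walk $(I_j)$ visits a unit interval $O(1)$ times. Hence the strings with $I(t)\in(y-1,y]$ have total probability $O(1)$, and there are $O(e^y)$ of them. If strings are ranked by information, the rank of $t$ is therefore at most $ke^{I(t)}$. Write this rank in base $k$, between a $0$ and a space. The length is at most $I(t)/L+4$, and $a-L\le1/k$. ∎

We also need a renewal theorem with an error term. The Fourier method in its proof is standard [15].

**Lemma 5.** *Let $g$ be a complex function of one of the following kinds.*

1. *If $d>0$: $g=O(1)$, and $g$ is supported on the points in $[-2d,2d]$ of one coset of $d\mathbb Z$. We let $x$ range over this coset, and put $\Lambda(g)=\frac dH\sum_xg(x)$.*
2. *If $d=0$: $g(x)=h(x)e^{\mathrm i\theta x}$, where $|\theta|\le1$ and $h$ is a fixed Schwartz function with compactly supported Fourier transform. We put $\Lambda(g)=\frac1H\int g$, and let constants depend on $h$.*

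*Then*
$$V_g(x):=\sum_{j\ge0}\mathbb E\,g(x+I_j)=\Lambda(g)\mathbf 1_{\{x<0\}}+O\big((1+|x|)^{-2}\big).$$

*Proof.* If $d>0$, the probability that the walk visits $dj$ is the coefficient of $z^j$ in $1/(1-\mathbb Ez^{I_1/d})$. The only pole of this rational function in the closed unit disc is a simple pole at $1$. The coefficients thus tend to $d/H$ exponentially fast, and the claim follows.

Let $d=0$. Write $g(x)=\int\hat g(y)e^{\mathrm ixy}dy$ and $\chi(y)=\mathbb Ee^{\mathrm iyI_1}$, and define
$$U(x)=\frac1H\int_x^\infty g+\int\hat g(y)\Big(\frac1{1-\chi(y)}+\frac1{\mathrm iHy}\Big)e^{\mathrm ixy}dy .$$
We have $\chi(y)\ne1$ for $y\ne0$, and the two poles at $0$ cancel. So the second term is the Fourier transform of a smooth compactly supported function. It follows that $U$ satisfies the stated estimate, uniformly in $\theta$. A direct computation gives $U(x)-\mathbb EU(x+I_1)=g(x)$. Since $U(x)\to0$ as $x\to+\infty$, telescoping gives $V_g=U$. ∎

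We now fix the parameters of the main construction. If $d>0$, let $v=v_k$ and $B=2d$. If $d=0$, let $B=\sqrt L$, and let $v$ be any fixed positive number, on which constants may depend. Put
$$\varepsilon=L^{-8},\qquad W=L-B-40\ln L,\qquad\omega=\pi/W,\qquad\mathcal M=\{m\in\mathbb Z:\varepsilon k\le m\le kL\}.$$

**Lemma 6.** *Let $\sigma\in[1-1/L,1]$. There are a real number $\rho$ with*
$$1-\tfrac12\omega^2v-O(L^{-3})\le\rho\le1-cL^{-3},$$
*and nonnegative functions $h_m=O(1)$, $m\in\mathcal M$, vanishing outside $[-B,B]$, with the following properties.*

1. *For every $m\in\mathcal M$, $\ \sum_{t\in S^+}P(t)h_m(I(t)-am)\le1+1/k$.*
2. *With probability at least $1-k^{-2}$, the random measure*
$$\nu=\sum_{m\in\mathcal M}\sum_{j\ge1}u_m\,h_m(I_j-am)\,\delta_{I_j-am}$$
*satisfies*
$$\int d\nu=1+O(\varepsilon),\qquad\int e^{\mathrm i\omega y}\,d\nu(y)=\rho+O(\varepsilon). \tag{8}$$

*Proof.* Suppose first that $d>0$. For $|\lambda|\le d/2$, let $\xi_0$ be a point of $d\mathbb Z-aM$ nearest to $\lambda$. Then $\mathbb E\sin(\omega\xi_0)$ is nondecreasing in $\lambda$, nonpositive at $-d/2$ and nonnegative at $d/2$. Its jumps come from ties, and breaking ties at random attains every value within a jump. We can therefore arrange that $\mathbb E\sin(\omega\xi_0)=0$. Then $\mathbb E\xi_0=O(\omega^2)$, and Lemma 1 gives
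$$\mathbb E\xi_0^2=\mathbb E\|aM+\lambda\|^2-\lambda^2+2\lambda\,\mathbb E\xi_0\le v+O(1/L).$$
Obtain $\xi$ by adding to $\xi_0$ an independent variable that equals $d$ and $-d$ with probability $1/(2L)$ each, and $0$ otherwise. Then $\rho=\mathbb Ee^{\mathrm i\omega\xi}$ is real and lies between $1-\frac12\omega^2\mathbb E\xi^2$ and $1-(1-\cos\omega d)/L$. Put $h_m(x)=\frac Hd\Pr(\xi=x\mid M=m)$.

If $d=0$, let $h$ be an even Schwartz probability density with variance $v$ and compactly supported Fourier transform. One obtains it by squaring the Fourier transform of an even bump function and rescaling. Let $\xi$ have density $h$, independently of $M$. Then $\rho=\mathbb Ee^{\mathrm i\omega\xi}=1-\frac12\omega^2v+O(\omega^4)$. Put $h_m=Hh\mathbf 1_{[-B,B]}$. The truncation decreases the sum in property 1. It changes the integrals in (8) by $O(\varepsilon)$ for every text, since $h$ decays rapidly and the $I_j$ are at least $\ln(1/p_1)$ apart. We may thus ignore the truncation below.

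In both cases, for $\theta\in\{0,\omega\}$, Lemma 5 applies to $g_m(x)=h_m(x)e^{\mathrm i\theta x}$, with $\Lambda(g_m)=\mathbb E(e^{\mathrm i\theta\xi}\mid M=m)$. Taking $\theta=0$ and $x=-am$ proves property 1.

For property 2, put
$$F(y)=\sum_{m\in\mathcal M}u_mg_m(y-am),\qquad V(y)=\sum_{m\in\mathcal M}u_mV_{g_m}(y-am),$$
where $y\in d\mathbb Z$ if $d>0$. Since $u_m\le1/k$, Lemma 5 gives
$$V(y)=\sum_{m\in\mathcal M,\ am>y}u_m\Lambda(g_m)+O(1/k).$$
Hence $V$ changes by $O(1/k)$ in one step of the walk. Also $V(0)=\mathbb Ee^{\mathrm i\theta\xi}+O(\varepsilon)$, because $\Pr(M\notin\mathcal M)=O(\varepsilon)$.

Choose $N_1=O(kL^2)$ such that $I_{N_1}\ge2akL$ for every text. Then $V(I_{N_1})=O(1/k)$, and only the indices $j<N_1$ contribute to $\nu$. Since $F(y)=V(y)-\mathbb EV(y+I_1)$,
$$\sum_{j=0}^{N_1-1}F(I_j)=V(0)-V(I_{N_1})+\sum_{j=0}^{N_1-1}\Big(V(I_{j+1})-\mathbb E\big(V(I_{j+1})\mid I_j\big)\Big).$$
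The last sum is a martingale with increments $O(1/k)$. By the Azuma–Hoeffding inequality, its modulus exceeds $\varepsilon$ with probability at most $4\exp(-ckL^{-18})$. This proves (8). ∎

**The random code.** Put $\sigma=1-\frac12\omega^2v-c_1L^{-3}$, with the constant $c_1$ so large that Lemma 6 gives
$$\rho/\sigma\ge1+3L^{-3}. \tag{9}$$
Let $T=\lceil kL^6\rceil$. The dictionary consists of all nonempty strings of length at most $T$, and each starts with its escape codeword.

For a string $t$, at most one $m\in\mathcal M$ satisfies $|I(t)-am|\le B$. If there is one, put $\zeta_t=I(t)-am$, and *select* $t$ for length $m$ with probability
$$\beta_t=(1-\varepsilon)k^{m-1}P(t)h_m(\zeta_t)=(1-\varepsilon)\sigma^{-1}u_mh_m(\zeta_t)e^{-\zeta_t}=O(e^B/k). \tag{10}$$
If there is none, put $\beta_t=0$. Distinct strings are selected independently. A string with $\beta_t>0$ has length between $N_0=\lceil c\varepsilon kL\rceil$ and $N_1$.

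The number of strings selected for length $m$ has mean and variance at most $(1-\varepsilon)(1+1/k)k^{m-1}$. By Chebyshev's inequality, it exceeds $(1-1/k)k^{m-1}$ with probability $O(\varepsilon^{-2}k^{1-m})$. So, with probability $1-O(1/k)$, all selected strings can receive distinct ordinary codewords of their lengths. In that case each selected string keeps the shorter of its two codewords, and its score is at least $\zeta_t$. Otherwise we use escape codewords only.

**Lemma 7.** *With probability $1-O(L^{-4})$ over the text and the selection, $X_1\cdots X_T$ is a concatenation of entries with total score at least $-O(L)$.*

*Proof.* We follow many partial parsings at once, keeping their scores in a strip of width $W$.

**1. Good texts.** For positions $0\le i<j\le T$, let $t_{ij}=X_{i+1}\cdots X_j$, and write $\beta_{ij}$ and $\zeta_{ij}$ for the values attached to this string. Let $\nu_i$ be the measure of Lemma 6 for the text $X_{i+1}X_{i+2}\cdots$. Call the text *good* if (8) holds for every $\nu_i$ with $i\le T-N_1$, and all its substrings of length $N_0$ are distinct.

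Two given substrings of length $N_0$, even overlapping ones, coincide with probability at most $p_1^{N_0}$. The text thus fails to be good with probability at most $Tk^{-2}+T^2p_1^{N_0}=O(L^{-4})$. Fix a good text. The strings $t_{ij}$ with $\beta_{ij}>0$ are distinct, so they are selected independently.

**2. One step.** Let $\varphi(x)=\sin\omega x$ on $(0,W)$, and $\varphi(x)=0$ elsewhere. Put
$$\varphi_*(x)=\max(\varphi(x),L^{-4}),\qquad f(x)=e^x\varphi(x)\mathbf 1_{\{\varphi(x)\ge\varepsilon\}} .$$
We claim that, for $x\in(0,W)$ and $i\le T-N_1$,
$$\int\varphi(x+y)\,d\nu_i(y)\ge\big(\rho-O(L^{-4})\big)\varphi_*(x). \tag{11}$$
Since $\varphi(x+y)\ge\sin\omega(x+y)$ for $|y|\le B$, (8) shows that the integral is at least $\rho\varphi(x)-O(\varepsilon)$. This settles the case $\varphi(x)\ge L^{-4}$.

Otherwise $x$ is close to $0$ or to $W$, and $\varphi(x+y)\ge(\pm\sin\omega y)^+-O(L^{-4})$ with the corresponding sign. Since $\omega B\le\pi/2$, (8) gives
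$$\int|\sin\omega y|\,d\nu_i\ge\int(1-\cos\omega y)\,d\nu_i\ge cL^{-3}-O(\varepsilon),\qquad\int\sin\omega y\,d\nu_i=O(\varepsilon).$$
The integral in (11) is then at least a constant times $L^{-3}$, which exceeds $L^{-4}$. This proves (11).

Combining (9), (10) and (11), we obtain
$$\sum_j\beta_{ij}f(x+\zeta_{ij})\ge\big(1+3L^{-3}-O(L^{-4})\big)e^x\varphi_*(x). \tag{12}$$
By (10), each term on the left is $O(e^x/k)$.

**3. Generations.** Put $Z=e^WL^{10}$. We construct disjoint sets of positions $G_0,G_1,\dots$, and a height $x_i\in(0,W)$ for each position $i$ in them, such that:

- $\sum_{i\in G_r}f(x_i)\ge Z$ and $|G_r|\le Z/\varepsilon+1$;
- for each $j\in G_{r+1}$ there is an $i\in G_r$ such that $t_{ij}$ is selected and $x_j=x_i+\zeta_{ij}$.

We start with $G_0=\{1,\dots,\lceil e^{W/2}L^{10}\rceil\}$, with all heights equal to $W/2$. We stop when a generation contains a position greater than $T-N_1$. The least position advances by at least $N_0$ in each generation, so there are $O(L^{13})$ generations. The total number of positions used is therefore
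$$O(e^WL^{31})=O(\varepsilon ke^{-B}). \tag{13}$$

Given $G_r$, reveal which strings $t_{ij}$ with $i\in G_r$ are selected. None of them has been examined before. For each unused position $j$, put $Y_j=f(x_i+\zeta_{ij})$, where $i$ is the least element of $G_r$ with $t_{ij}$ selected. Put $Y_j=0$ if there is no such $i$. Given the past, the $Y_j$ are independent and lie in $[0,e^W]$.

By (10) and (13), $\sum_{i\in G_r}\beta_{ij}=O(\varepsilon)$. So a given $i$ is the one chosen for $j$ with probability at least $(1-O(\varepsilon))\beta_{ij}$. By (13), omitting the used positions from (12) costs $O(\varepsilon e^x)=O(L^{-4})e^x\varphi_*(x)$. Hence
$$\mathbb E\sum_jY_j\ge(1+2L^{-3})Z .$$
By the Chernoff bound,
$$\Pr\Big(\sum_jY_j<Z\Big)\le\exp\big(-\tfrac12L^{-6}Ze^{-W}\big)=\exp(-L^4/2).$$
Outside this event, let $G_{r+1}$ be an inclusion-minimal set of positions whose $Y_j$ sum to at least $Z$, with the heights used to define the $Y_j$. Every nonzero $Y_j$ is at least $\varepsilon$, so $|G_{r+1}|\le Z/\varepsilon+1$.

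**4. The parsing.** With probability $1-O(L^{13}e^{-L^4/2})$, the construction reaches a position $j\in(T-N_1,T]$. Tracing back, we find a position $i\in G_0$ and a factorization of $t_{ij}$ into selected strings, with score at least $x_j-W/2\ge-L$. The remaining pieces $t_{0i}$ and $t_{jT}$ (the latter omitted if empty) have information $O(kL^2)$. By Lemma 4, their scores are at least $-O(L)$. ∎

**Theorem 4.** *Let $k\to\infty$ through all integers. If $d>0$, then*
$$\sigma_k\ge1-\frac{\pi^2v_k}{2L^2}-O\Big(\frac{\ln L}{L^3}\Big).$$
*If $d=0$, then $\sigma_k\ge1-o(L^{-2})$.*

*Proof.* When the parsing of Lemma 7 does not exist, use $X_1\cdots X_T$ as a single entry. By Lemma 4, its score is at least $-O(L^5)$. The expected score of our parsing is thus at least $-O(L)$, and some outcome $C$ of the selection does at least as well.

Encoding a long text in consecutive pieces of length $T$ gives $aR(C)\le H+O(L/T)$. Hence $\ln(k+\sigma(C))\ge a-O(1/(kL^4))$, and
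$$\sigma(C)\ge1-\tfrac12\omega^2v-O(L^{-3}).$$
If $d>0$, then $v=v_k$ and $W=L-O(\ln L)$. If $d=0$, then $W\sim L$ and $v>0$ is arbitrary. ∎

We turn to tree codes. As in Khodak's construction [7], we stop parsing when the information is close to a target value. Here the number of available codewords limits how often we may stop.

**Theorem 5.** *For every $k\ge2$, we have $\sigma_k^{\rm tree}>0$. As $k\to\infty$ through regular values, $\sigma_k^{\rm tree}\ge\tau(d)-o(1)$.*

*Proof.* Both constructions proceed in stages $m=2,3,\dots$. A string is *free* if none of its prefixes, itself included, was chosen at an earlier stage.

For the first claim, consider at stage $m$ the free strings whose information first reaches $mL+1$ at their last symbol. Choose $k^{m-1}$ of them, or all of them if there are fewer, and give them codewords in $A^{m-1}\sqcup$. A full stage covers probability at least $p_n/(ek)$, so the process ends with a tree code. Every entry satisfies $I(t)\ge L|C(t)|+1$, and (1) gives $\sigma(C)>0$.

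For the second claim, fix $\sigma\in(0,\tau(d))$, on which constants may now depend. If $d>0$, let $J=[b,b+d)$, with $b$ and $x_m$ as in the proof of Theorem 2. If $d=0$, let $J=[0,\delta)$ with $e^{-\delta}>\sigma$, and put $x_m=\delta$. The *candidates* at stage $m$ are the free strings whose information first lies in $am+J$ at their last symbol. If there are at least $(1-1/k)k^{m-1}$ candidates, choose that many and give them the ordinary codewords of length $m$. Otherwise, stop.

A completed stage $m$ covers probability at least $(1-1/k)\sigma^{-1}u_me^{-x_m}$, with equality if $d>0$. By Lemma 2 and (6), or by the choice of $\delta$, the stages up to $N$ cover probability at least
$$(1+c)\big(1-(1+\sigma/k)^{-N}\big)-o(1).$$
So the last completed stage $N$ satisfies $N=O(k)$.

Whether a text is still uncovered is decided by the time its information first exceeds $aN+\sup J$. The next window is then at distance $a-O(1)$, which tends to infinity. By the renewal theorem [16], the walk visits that window with probability at least a positive constant. The candidates at stage $N+1$ have total probability $O(1/k)$, so the uncovered probability is $O(1/k)$ as well. Complete the tree with the free strings whose information first exceeds $aN+\sup J$ at their last symbol, and give them escape codewords. They contribute at least $-O(L/k)$ to the mean score.

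If $d=0$, all other scores are nonnegative. If $d>0$, their contribution is
$$(1-1/k)\,\sigma^{-1}\sum_{m=2}^Nu_mx_me^{-x_m},$$
which tends to $0$ by Lemma 2 and (6). Each stage covers probability $O(1/k)$, so the mean codeword length is at least $ck$. By (1), $\ln(k+\sigma(C))\ge a-o(1/k)$, that is, $\sigma(C)\ge\sigma-o(1)$. ∎

Theorems 1–5 and Lemmas 1 and 2 together give our main result.

**Theorem 6.** *Fix a finite memoryless source with at least two symbols, all of positive probability, and with span $d$. Let $k\to\infty$ through the regular integers, which include all but $O(\sqrt x)$ integers up to $x$. Then*
$$\sigma_k^{\rm block}\to0,\qquad\sigma_k^{\rm tree}\to\tau(d),\qquad(1-\sigma_k)\ln^2k\to\frac{\pi^2d^2}{24}.$$
*If $d>0$, then for all large $k$, regular or not,*
$$\sigma_k=1-\frac{\pi^2v_k}{2\ln^2k}+O\Big(\frac{\ln\ln k}{\ln^3k}\Big).$$

Some values of $k$ must be excluded from the first statement. For a fair coin with $k+1$ a power of $2$, we have $v_k=0$, and $(1-\sigma_k)\ln^2k$ tends to $0$ along these values.

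**Remark.** Applied to long blocks, the comparison in [2] bounds the excess rate over unrestricted $(k+1)$-ary coding by
$$\frac{H}{\ln k}-\frac{H}{\ln(k+1)}\sim\frac{H}{k\ln^2k}.$$
A code of worth $\sigma\in[0,1]$ has $(1-\sigma)(1+o(1))$ times this excess. Along regular $k$, Theorem 6 therefore shows that this bound is asymptotically exact for block codes. If $d>0$, tree codes improve it by the constant factor $1-\tau(d)$, while the least excess over all codes is asymptotic to
$$\frac{\pi^2d^2H}{24\,k\ln^4k}.$$

## 5. Concluding Remarks

We have measured a space by the number of ordinary letters that would give the same compression rate. For a fixed memoryless source and large regular $k$, it is worth almost nothing to a block code, about $\tau(d)$ of a letter to a tree code, and almost a whole letter to an encoder that may choose its parsing. For lattice sources, the remaining loss is a Brunet–Derrida correction that a random code attains and that no code can reduce to leading order.

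Three questions remain open. For $d=0$ we have shown only that $1-\sigma_k=o(1/\ln^2k)$, and we expect the true order to depend on Diophantine properties of the log-probabilities. For fixed $k$ we know that $\sigma_k>0$, but we do not know its value even for a fair coin and $k=2$. Finally, the code of Theorem 4 is random and has an enormous dictionary, and it would be useful to approach its rate with an explicit, efficiently decodable code.
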